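# A Lower Bound for Preconditioning Newton Systems in Three-Dimensional Total-Variation and Minimum-Surface Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform Newton preconditioner of Tai, Winther, Zhang and Zheng leaves one anisotropic elliptic block to be approximated, and they expect algebraic multigrid to do this uniformly. We ask whether this block can be preconditioned with linear storage. Take linear elements on a uniform three-dimensional mesh with $N$ vertices, and images with gradient at most $G$. Assume that the penalization parameter satisfies $\alpha\ge Gh^2$ and that $\Lambda=G/\sqrt\beta$ lies between a large constant and $N$, where $\beta$ is the regularization parameter. Consider preconditioners that have one of $2^{\tau N}$ structures and whose entries are polynomials of degree $d$ in $\sigma N$ stored real numbers. Their setup cost is unrestricted. We prove that if $k$ conjugate gradient steps halve the energy error for every such image and every right-hand side, then
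$$\tau+\sigma\log(kd\log\Lambda)\ge c\log\Lambda .$$
For bounded $\tau$ and $\sigma$, the product $kd$ must therefore grow like a power of $\Lambda$. The bound is unconditional. It applies to polynomially conditioned matrices, including minimum-surface problems with bounded data. It rules out uniform classical multigrid V-cycles of bounded complexity, bounded stencil size and logarithmically many levels. The Picard linearization has no such obstruction.

## 1. Introduction

Total-variation denoising [14] is usually computed from the regularized problem
$$
\min_v\ \alpha\int_\Omega\sqrt{|\nabla v|^2+\beta}\,dx+\frac12\int_\Omega (v-f)^2\,dx .\tag{1.1}
$$
For $\beta=1$ this is a minimum-surface problem. The Picard, or lagged diffusivity, method [18] solves a scalar diffusion problem at each step. Newton-type methods [4, 17] converge faster near the solution, but their diffusion coefficient is an anisotropic tensor.

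Tai, Winther, Zhang and Zheng [17] constructed a block diagonal preconditioner for a three-field Newton system. They proved that it is uniform in the mesh size, the parameters and the iterate. Two of its blocks are elementwise, and the third is the inverse of an elliptic matrix $S$. With three-dimensional problems particularly in mind, they replace this inverse by an operator $B$ and assume
$$
c_1S^{-1}\le B\le c_2S^{-1}\tag{1.2}
$$
with uniform constants. They expect algebraic multigrid (AMG) to satisfy (1.2), and they treat Newton and Picard steps as having about the same cost. This suggests a question. *Can the Newton block be preconditioned uniformly with linear storage, as the Picard block can?*

For Picard matrices on the meshes considered here, this follows from the linear-size approximate inverses of Lee, Peng and Spielman [13]. For strongly anisotropic matrices, robust AMG methods have been observed to need larger operator complexities [16]. The known lower bounds do not decide the question:

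- Hoffman, Martin and Rose [10] bound the cost of exact elimination.
- Kyng and Zhang [12] reduce general sparse systems to total-variation systems on arbitrary graphs, and Augenstein [2] gives a reduction to Maxwell's equations. These results imply hardness only if general sparse systems are hard.
- Dereziński, Epperly and Meyer [6] prove unconditional bounds when the matrix is accessed only through products with vectors. A preconditioner setup may read the entries.
- Shoup and Smolensky [15] (see also [11]) prove superlinear bounds for shallow linear circuits. They allow arbitrary wiring, but they require exact evaluation of matrices with algebraically complicated entries.

The purpose of this paper is to give a negative answer in three dimensions, for the preconditioners and parameters described in the abstract. We know of no earlier unconditional bound that permits arbitrary preprocessing, asks only for a constant error reduction, and holds for polynomially conditioned finite element matrices. No limit $\beta\to0$ is needed. For example, take $\beta=1$, $\alpha=h$ and images with values in $[0,1]$. Then $S$ has condition number $O(h^{-1})$. Yet with bounded $\tau,\sigma$ and polylogarithmic degree, the worst-case iteration count is at least a positive power of $h^{-1}$.

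The proof builds a network of plane rotations into the image. Any good preconditioner reveals the transfer matrices of this network. A perturbation of the angles of size $3^{-j/2}$ becomes visible after $3^j$ rotations, so each angle contributes about $\log\Lambda$ bits. A stored real number that enters with degree $d$ can account for only about $\log d$ bits.

We take the polynomial view of circuits from [15], and sign-pattern counting from Warren [19] and Goldberg and Jerrum [8]. Encoding linear relations by gadgets is the method of [12]. Reading digits scale by scale resembles bit extraction [3].

The paper is organized as follows. Section 2 defines the matrices and the preconditioners. Section 3 realizes orthogonal networks inside $S$, and Section 4 constructs a network with large information content. Section 5 proves the lower bounds and compares them with upper bounds. Section 6 concludes.

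## 2. The Newton system and the class of preconditioners

Let $\Omega=(0,1)^3$, $h=1/M$ and $N=(M+1)^3$. Divide each mesh cube into the six tetrahedra whose vertices form a monotone path of three cube edges. Let $U_h$ be the continuous piecewise linear functions, identified with their nodal vectors. The letters $c,C$ denote positive absolute constants, and logarithms are natural. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

At an iterate $u\in U_h$, the elliptic block $S=S(u)$ of [17] is given by
$$
v^TSv=\int_\Omega v^2+\alpha\int_\Omega H(\nabla u)\nabla v\cdot\nabla v,\qquad
H(r)\xi\cdot\xi=\frac{|r\times\xi|^2+\beta|\xi|^2}{(|r|^2+\beta)^{3/2}} .\tag{2.1}
$$
It is the Hessian of (1.1) on $U_h$. Write $\|v\|_S^2=v^TSv$. We call $u$ *admissible* if $\|\nabla u\|_\infty\le G$ and $0\le u\le Gh$. Throughout we assume
$$
\alpha\ge Gh^2,\qquad \Lambda_0\le\Lambda:=G/\sqrt\beta\le N,\tag{2.2}
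$$
where $\Lambda_0$ is a sufficiently large absolute constant. If $G/\sqrt\beta>N$, one simply decreases $G$.

**Remark 2.1.** Every admissible $u$ is the discrete minimizer of (1.1) for the datum $f\in U_h$ defined by
$$\int_\Omega fv=\int_\Omega uv+\alpha\int_\Omega\frac{\nabla u\cdot\nabla v}{\sqrt{|\nabla u|^2+\beta}}\qquad\forall v\in U_h .$$
This datum satisfies $\|f\|_\infty\le C\alpha/h$. The matrices below therefore occur at actual solutions. The choice $\beta=1$, $\alpha=h$, $G=h^{-1}$ gives bounded data and $\Lambda=h^{-1}$.

**Definition 2.1.** Let $\tau\ge0$, and let $\sigma,d$ be positive integers. A *class of type $(\tau,\sigma,d)$* is the union of the images of at most $2^{\tau N}$ polynomial maps $\mathbb R^{\sigma N}\to\mathbb R^{N\times N}$ of degree at most $d$. The maps have arbitrary real coefficients. They may depend on $h,\alpha,\beta,G$, but not on $u$.

The choice of a map represents the discrete structure of a preconditioner, and the variables represent its stored numbers. Both may depend on $u$ in any way, so the setup is free and has unlimited precision.

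A sum of products of at most $d$ stored sparse matrices has degree at most $d$. Reciprocals and block inverses are computed in the setup and stored. Fixed operators, such as Fourier transforms or exact Poisson solvers, are coefficients and cost nothing. A V-cycle with $L$ levels and a bounded number of Jacobi sweeps has degree $O(L)$.

## 3. Orthogonal networks inside the elliptic block

A *tile* consists of a rectangle of at least two *wires* $i\in\mathbb Z^2$ and a sequence of $T$ *layers* $O_1,\dots,O_T$. A layer is an orthogonal matrix acting on the wires, with two restrictions:

- row $i$ is supported on $i$ and one neighbor $i'$ of $i$ in the rectangle;
- every nonzero entry has modulus at least $0.3$.

A *trajectory* is a vector $y=(y_0,\dots,y_T)$ with $y_t=O_ty_{t-1}$. With $\Phi_t=O_t\cdots O_1$, the orthogonal projector onto the trajectories has blocks
$$
(T+1)^{-1}\Phi_t\Phi_{t'}^T .\tag{3.1}
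$$
A *network* is a family of tiles with the same $T$, occupying disjoint boxes of *sites* $(i,t)\in\mathbb Z^3$. Let $Q$ be the direct sum of their projectors.

We represent $y_{i,t}$ as a difference $x^+_{i,t}-x^-_{i,t}$ of two variables. To impose $y_{i,t}=a\,y_{i,t-1}+b\,y_{i',t-1}$, introduce private variables $g_1,g_2,p^\pm,q^\pm$ and the six relations
$$
p^\pm=\tfrac a3x^\pm_{i,t-1}+(1-\tfrac a3)g_1,\qquad
q^\pm=-\tfrac b2x^\pm_{i',t-1}+(1+\tfrac b2)g_2,\qquad
x^\pm_{i,t}=3p^\pm-2q^\pm .\tag{3.2}
$$
Subtracting the two signs gives the required equation. We call each relation a *gate*, and the six together a *gadget*. All gates are satisfied by constants and by the *reference values*
$$
x^\pm=0,\quad p^\pm=2,\quad q^\pm=3,\quad g_1=\frac2{1-a/3},\quad g_2=\frac3{1+b/2}.
$$
These values lie in $[0,6]$. Within a gate they are not all equal, and any two are either equal or at least $0.15$ apart. In particular, the solutions of a gate are spanned by the constant and the reference values.

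For the layout, consider the periodic system that has a gadget for every site of $\mathbb Z^3$ and each of the four choices of $i'$. We measure lengths in mesh units.

**Lemma 3.1 (Layout).** *There are an integer $m_0$ and an $m_0\mathbb Z^3$-periodic assignment of a* net *to every variable, with the following properties.*

1. *Each net is a finite connected union of closed mesh cubes, and distinct nets are disjoint.*
2. *Each gate has a* gate tetrahedron, *whose vertices lie in the three nets of the gate and meet all three.*
3. *If the vertices of a tetrahedron meet more than one net, all the nets they meet belong to one gate.*

*Proof.* The incidence graph of variables and gates is periodic and has a finite quotient. By general position, it has a periodic drawing in $\mathbb R^3$ with polygonal edges that meet only at common endpoints. We may give the gate points rational coordinates and let the three edges leave each of them in the directions $-e_2,-e_1,e_1$.

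Dilate the drawing by a large integer $m_0$ that makes the gate points integral. Outside small neighborhoods of the gate points, give each variable the cubes that meet its edges. There, the edges of different variables are at distance at least $cm_0$.

Inside the neighborhood of a gate point, taken as the origin, use instead the three disjoint rods
$$
[-1,0]\times(-\infty,-1]\times[0,1],\qquad(-\infty,-1]\times[0,1]^2,\qquad[0,\infty)\times[0,1]^2 ,
$$
truncated to that neighborhood. The tetrahedron with vertices $(-1,-1,0)$, $(-1,0,0)$, $(0,0,0)$, $(0,0,1)$ has property 2. Properties 1 and 3 hold for large $m_0$. ∎

For a given network, keep only the nets of the variables that it uses. A gate of an unused gadget contains at most one used variable, so property 3 holds with used gates. The mesh accommodates every network lying in a fixed cube of $cM$ sites per side.

Put $\varepsilon=(9/\Lambda)^{2/3}\le1/6$. Define a nodal function $w$ as follows:

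- on each net, $w$ is $\varepsilon$ times the reference value;
- at every other vertex $hz$, $w=2+((z_1+z_2+z_3)\bmod4)$.

The *image of the network* is $u=(Gh/9)\,w$. Since $0\le w\le5$, it is admissible.

Choose one vertex in the net of each $x^\pm_{i,t}$. Let $(Rv)_{i,t}$ be the difference of the values of $v$ at these two vertices. The matrix $R$ depends on the positions of the tiles, but not on their layers. Finally, put
$$
\mathcal E(v)=\frac{2G}{3\alpha h}\,v^TSv .
$$

**Lemma 3.2 (Energy estimates).** *For all $v\in U_h$,*
$$
|Rv|^2\le C\,\mathcal E(v),\qquad |(I-Q)Rv|^2\le CT^2\varepsilon\,\mathcal E(v).\tag{3.3}
$$
*For every $y=Qy$ there is a $v$ with $Rv=y$ and $\mathcal E(v)\le C|y|^2$.*

*Proof.* On each tetrahedron, let $r$ and $\xi$ be the gradients of $w$ and $v$ in mesh units. Their components are the differences along the three edges of the monotone path. Rescaling (2.1) gives
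$$
\mathcal E(v)=\mathcal E_0(v)+\sum_{\text{tetrahedra}}\frac{|r\times\xi|^2+\varepsilon^3|\xi|^2}{(|r|^2+\varepsilon^3)^{3/2}},\qquad0\le\mathcal E_0(v)\le|v|^2 ,
$$
where the bound on the mass term uses $\alpha\ge Gh^2$. There are three cases.

(a) Some vertex lies outside the nets. Its value of $w$ differs by at least $1$ from the values at the other three vertices. Hence $|r|\ge1$, and the summand is at most $|\xi|^2$.

(b) All vertices lie in nets and $r=0$. The summand equals $\varepsilon^{-3/2}|\xi|^2$.

(c) All vertices lie in nets and $r\ne0$. Then $r=\varepsilon\bar r$ with $c\le|\bar r|\le C$. Up to absolute constants, the summand equals
$$
\varepsilon^{-1}|\bar r\times\xi|^2+|\xi|^2 .\tag{3.4}
$$

Each net has boundedly many cubes and belongs to boundedly many gates. By (b), the squared oscillations of $v$ on the nets sum to at most $C\varepsilon^{3/2}\mathcal E(v)$. Give each variable the value of $v$ at one vertex of its net, using for $x^\pm$ the vertices chosen above.

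Every gate tetrahedron falls under (c). By the second term of (3.4), the squared differences between variables of a common gate sum to at most $C\mathcal E(v)$. The variables $x^+_{i,t}$ and $x^-_{i,t}$ are joined by a chain of at most four gates through $g_1$. This proves the first estimate in (3.3).

On a gate tetrahedron, $v$ is within $C|\bar r\times\xi|$ of a linear combination of the constant and the reference values. By the first term of (3.4), the squared residuals of (3.2) therefore sum to at most $C\varepsilon\mathcal E(v)$. For $y=Rv$ we obtain
$$
\sum_{\text{tiles}}\sum_t|y_t-O_ty_{t-1}|^2\le C\varepsilon\,\mathcal E(v).
$$
In each tile, compare $y$ with the trajectory that starts at $y_0$. Orthogonality of the layers and the Cauchy–Schwarz inequality give the second estimate.

Now let $y=Qy$. Set $x^+=y$ and $x^-=g_1=g_2=0$, and define $p^\pm,q^\pm$ by (3.2). Let $v$ take these values on the nets and vanish at all other vertices. Then $Rv=y$ and $|v|\le C|y|$.

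All gates are satisfied. By property 3, $\xi$ is thus a multiple of $r$ on every tetrahedron whose vertices all lie in nets. The summands in (b) vanish, and those in (a) and (c) are at most $C|\xi|^2$. Hence $\mathcal E(v)\le C|y|^2$. ∎

**Lemma 3.3 (Recovery of the projector).** *There is a number $\lambda>0$, depending only on $\alpha,G,h$, with the following property. If $\|I-BS\|_S\le1/2$ and $X=\lambda R(B+B^T)R^T$, then for every $m\ge1$,*
$$
\|I-(I-X)^m-Q\|_2\le e^{-cm}+CmT\sqrt\varepsilon .
$$

*Proof.* The hypothesis gives $S^{-1}\le B+B^T\le3S^{-1}$. Moreover,
$$
z^TRS^{-1}R^Tz=\max_{v\ne0}\frac{(z^TRv)^2}{v^TSv}.
$$
Apply Lemma 3.2, taking $y=Qz$ for the lower bound. For a suitable $\lambda$ this yields
$$
cQ\le X\le I,\qquad\|(I-Q)X(I-Q)\|_2\le CT^2\varepsilon .
$$
Since $0\le X\le I$, it follows that $\|X(I-Q)\|_2\le CT\sqrt\varepsilon$. Thus $X_0=QXQ$ satisfies $\|X-X_0\|_2\le CT\sqrt\varepsilon$.

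The matrix $(I-X_0)^m$ is within $e^{-cm}$ of $I-Q$. Both $I-X$ and $I-X_0$ are contractions, so their $m$th powers differ by at most $m\|X-X_0\|_2$. ∎

## 4. Information content of a hierarchical network

We define *blocks* recursively. A block of level $0$ is a rotation by an angle $\theta_e$ on two neighboring wires. A block of level $j\ge1$ acts on a $2^{j+1}\times2^j$ rectangle by
$$
U=V_3\,\Pi'\,V_2\,\Pi\,V_1 .\tag{4.1}
$$
Each $V_l$ is a direct sum of four blocks of level $j-1$, one on each quarter of the rectangle. The matrices $\Pi,\Pi'$ are uniformly random signed permutations. Permutations at different places are independent, and every rotation has its own angle.

A block of level $j$ thus has
$$
n_j=2\cdot4^j\ \text{wires},\qquad p_j=12^j\ \text{angles}.
$$
It is a product of $3^j$ *stages* separated by signed permutations. Each stage is a direct sum of rotations covering all the wires.

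The angles are random and independent of the permutations. For an integer $K\ge1$ and independent uniform signs $s_{e,j}$, put
$$
\theta_e=\frac\pi4+\sum_{j=1}^K\delta_js_{e,j},\qquad\delta_j=\tfrac13\,3^{-j/2}.\tag{4.2}
$$
Since $\sum_j\delta_j<0.46$, both $\sin\theta_e$ and $\cos\theta_e$ exceed $0.3$.

Every permutation of an $m_1\times m_2$ grid is a product of at most $m_1+2m_2$ rounds of disjoint swaps of neighbors [1]. A signed permutation in (4.1) can therefore be written as exactly $4\cdot2^j+1$ layers, some of which may be identities. The number of layers in a block satisfies
$$
T_j=3T_{j-1}+8\cdot2^j+2,\qquad\text{so that}\qquad T_j\le C3^j .\tag{4.3}
$$
A block of level $K$ is consequently a tile with $O(12^K)$ sites, which is a bounded number of sites per angle.

**Lemma 4.1 (Near-orthogonality of the derivatives).** *Fix the angles of a block $U$ of level $j$, and let $\Gamma_{ef}=\langle\partial_eU,\partial_fU\rangle_F$, where $\partial_e=\partial/\partial\theta_e$. Averaging over the permutations,*
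$$
\mathbb E\operatorname{tr}\big(\Gamma(I+\Gamma)^{-1}\big)\ge\tfrac29\,p_j .
$$

*Proof.* We have $\Gamma_{ee}=2$. For $e\ne f$, orthogonal invariance allows us to compute $\Gamma_{ef}$ in the smallest block containing both angles. Let its level be $i\ge1$.

If $e$ and $f$ lie in the same factor $V_l$, they lie in different summands, and $\Gamma_{ef}=0$. Otherwise a permutation of that block, say $\Pi$, separates them. Then $\Gamma_{ef}=\langle\Pi A\Pi^T,A'\rangle_F$, where $A,A'$ are skew-symmetric, independent of $\Pi$, and of squared Frobenius norm $2$. Averaging first over the signs and then over the permutation gives
$$
\mathbb E\,\Gamma_{ef}^2=4\Big/\binom{n_i}2\le4\cdot16^{-i}.
$$
For each $e$ there are at most $12^i$ such indices $f$. Hence
$$
\mathbb E\operatorname{tr}\Gamma^2\le p_j\Big(4+4\sum_{i\ge1}(3/4)^i\Big)=16p_j .
$$
The Cauchy–Schwarz inequality, applied to the eigenvalues, now gives
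$$
(2p_j)^2\le\mathbb E\operatorname{tr}\big(\Gamma(I+\Gamma)^{-1}\big)\cdot\mathbb E\operatorname{tr}(\Gamma+\Gamma^2).
$$
The last factor is at most $18p_j$. ∎

Consider a network of independent tiles of level $K$, with $N_\theta$ angles in total. For every block $U$ of every level $j=1,\dots,K$, take $p_j$ observations
$$
Y_a=\psi_a+\eta_a,\qquad\psi_a=n_j^{-1/2}\,x_a^TUy_a .\tag{4.4}
$$
Here all vectors $x_a,y_a$ and scalars $\eta_a$ are independent standard Gaussians. There are $KN_\theta$ observations in all.

Let $\mathcal T$ consist of all the permutations and all the vectors $x_a,y_a$. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information, and use their standard properties [5]. We also use the elementary Gaussian moments
$$
\mathbb E(x^TWy)^2=\|W\|_F^2,\qquad\mathbb E(x^TWy)^4\le9\|W\|_F^4 .\tag{4.5}
$$

**Lemma 4.2 (Information in the transfer matrices).** *The array $s$ of signs in (4.2) satisfies*
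$$
\mathsf I(s;Y\mid\mathcal T)\ge KN_\theta/4000 .
$$

*Proof.* Fix $j$ and a block $U$ of level $j$, and write $n=n_j$, $p=p_j$. Let $\mathcal F$ consist of the permutations and all signs $s_{e,i}$ with $i<j$. Write $\theta_e=\bar\theta_e+\zeta_e$, where $\zeta_e=\sum_{i\ge j}\delta_is_{e,i}$. Let $D_e=\partial_eU(\bar\theta)$, and let $\Gamma$ be the Gram matrix of the $D_e$.

*Step 1: correlation with one sign.* Put
$$
\gamma=\mathbb E\cos\zeta_e=\prod_{i=j}^K\cos\delta_i\ge1-3^{-j}/12 .
$$
By symmetry and independence,
$$
\mathbb E\sin\zeta_e=\mathbb E[s_{e,j}\cos\zeta_e]=0,\qquad\mathbb E[s_{e,j}\sin\zeta_e]=\gamma\tan\delta_j .
$$
Given $\mathcal F$, the stages are independent, and the mean of each is $\gamma$ times its value at $\bar\theta$. If the stage containing $e$ is multiplied by $s_{e,j}$, its mean becomes $\gamma\tan\delta_j$ times its derivative in $\theta_e$. Therefore
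$$
\mathbb E[s_{e,j}U\mid\mathcal F]=\mu_jD_e,\qquad\mu_j=\gamma^{3^j}\tan\delta_j\ge\tfrac14\,3^{-j/2}.\tag{4.6}
$$

*Step 2: an estimator.* Using the $p$ observations of this block, define
$$
\widehat U=\frac{\sqrt n}p\sum_aY_ax_ay_a^T,\qquad
W_e=\sum_f\big((I+\Gamma)^{-1}\big)_{ef}D_f,\qquad Z_e=\langle W_e,\widehat U\rangle_F .
$$
Given the network, $\widehat U$ has mean $U$. By (4.6) and Lemma 4.1,
$$
\sum_e\mathbb E[s_{e,j}Z_e]=\mu_j\,\mathbb E\operatorname{tr}\big(\Gamma(I+\Gamma)^{-1}\big)\ge3^{-j/2}p/18 .\tag{4.7}
$$
Since $t/(1+t)^2\le1/4$ for $t\ge0$, and $\|U\|_F^2=n$, we have
$$
\sum_e\langle W_e,U\rangle_F^2\le n/4,\qquad\sum_e\|W_e\|_F^2\le p/4 .
$$
By (4.5) and the Cauchy–Schwarz inequality, the variance of $Z_e$ given the network is at most $10(n/p)\|W_e\|_F^2$. Consequently
$$
\sum_e\mathbb EZ_e^2\le3n=6\cdot3^{-j}p .\tag{4.8}
$$
Let $m_{e,j}=\mathbb E[s_{e,j}\mid Y,\mathcal T,\mathcal F]$. The estimator $Z_e$ is a function of these conditioning variables, so $s_{e,j}$ may be replaced by $m_{e,j}$ in (4.7). The Cauchy–Schwarz inequality and (4.8) give
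$$
\sum_{e\text{ in the block}}\mathbb E\,m_{e,j}^2\ge p/1944 .\tag{4.9}
$$

*Step 3: summation over the levels.* A sign with mean $m$ has entropy at most $\log2-m^2/2$. Given $\mathcal T$ and $\mathcal F$, the signs $s_{\cdot,j}$ are independent and uniform. The blocks of level $j$ partition the angles. Subadditivity of entropy and (4.9) therefore yield
$$
\mathsf I(s_{\cdot,j};Y\mid\mathcal T,\mathcal F)\ge\frac12\sum_e\mathbb E\,m_{e,j}^2\ge N_\theta/4000 .
$$
The chain rule over $j=1,\dots,K$ completes the proof. ∎

## 5. Lower bounds for robust preconditioners

We use the following form of Warren's theorem [19, 8]. If $q\ge n$, then $q$ real polynomials in $n$ variables, of degree at most $D\ge1$, realize at most
$$
(8eDq/n)^n\tag{5.1}
$$
sign vectors in $\{-,0,+\}^q$. Combining this with Lemmas 3.3 and 4.2 gives the main result.

**Theorem 5.1.** *Assume (2.2). Suppose that a class of type $(\tau,\sigma,d)$ contains, for every admissible $u$, a matrix $B$ with $\|I-BS(u)\|_{S(u)}\le1/2$. Then*
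$$
\tau+\sigma\log(d\log\Lambda)\ge c\log\Lambda .
$$

*Proof.* Take $K=\lfloor\frac18\log_3\Lambda\rfloor$. By (4.3), $T=T_K\le C\Lambda^{1/8}\le CN^{1/8}$, which is much smaller than $M$. We can therefore place tiles of level $K$ at fixed positions in the mesh so that $cN\le N_\theta\le N$. For each of the finitely many outcomes of the random network, fix a matrix $B$ that satisfies the hypothesis for its image.

Let $\Delta=1/400$ and $m=\lceil C_1K\rceil$. Note that $T^2\sqrt\varepsilon\le C\Lambda^{-1/12}$. For large $C_1$ and $\Lambda_0$, Lemma 3.3 gives
$$
(T+1)\,\|I-(I-X)^m-Q\|_2\le\Delta .
$$
By (3.1), every block $U$ is a submatrix of $(T+1)Q$ in a fixed position. Let $\widetilde U$ be the same submatrix of $(T+1)(I-(I-X)^m)$, so that $\|\widetilde U-U\|_2\le\Delta$.

Define $\widetilde\psi_a$ as in (4.4), with $\widetilde U$ in place of $U$. The matrix $B$ is independent of the Gaussian vectors, so (4.5) gives $\mathbb E(\widetilde\psi_a-\psi_a)^2\le\Delta^2$.

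Round $\widetilde\psi_a$ to the nearest point $\psi_a^*$ of $\Delta\mathbb Z\cap[-1/\Delta,1/\Delta]$, with a fixed rule for ties. Since $\mathbb E\psi_a^4\le9$, clipping $\psi_a$ to this interval changes it by at most $3\Delta$ in $L^2$. Clipping is also 1-Lipschitz. Hence
$$
\mathbb E(\psi_a-\psi_a^*)^2\le25\Delta^2 .\tag{5.2}
$$

Now fix $\mathcal T$ and one polynomial map of the class. Each $\widetilde\psi_a$ is a polynomial of degree at most $md$ in the $\sigma N$ variables. The vector $\psi^*$ is determined by the signs of $2\Delta^{-2}KN_\theta$ such polynomials, shifted by the rounding thresholds. Apply (5.1), repeating polynomials if there are fewer than $\sigma N$. Taking the union over the maps of the class gives
$$
\mathsf H(\psi^*\mid\mathcal T)\le\tau N\log2+\sigma N\log(CK^2d).\tag{5.3}
$$

Given $s$ and $\mathcal T$, the vector $\psi^*$ is determined, and $Y$ has the law $\mathcal N(\psi,I)$. Mutual information is at most the mean relative entropy with respect to any reference law. With the reference law $\mathcal N(\psi^*,I)$, we obtain from (5.2)
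$$
\mathsf I(s;Y\mid\psi^*,\mathcal T)\le\tfrac12\,\mathbb E|\psi-\psi^*|^2\le KN_\theta/8000 .
$$
On the other hand, Lemma 4.2 gives
$$
KN_\theta/4000\le\mathsf I(s;Y\mid\mathcal T)\le\mathsf H(\psi^*\mid\mathcal T)+\mathsf I(s;Y\mid\psi^*,\mathcal T).
$$
The right side of (5.3) is therefore at least $KN_\theta/8000\ge cKN$. Since $K$ is comparable to $\log\Lambda$, the theorem follows. ∎

In [17], the elliptic block is solved by preconditioned conjugate gradients (PCG). The next result bounds the number of steps, and not only the condition number.

**Theorem 5.2.** *Assume (2.2). Suppose that a class of type $(\tau,\sigma,d)$ contains, for every admissible $u$, a symmetric positive definite $B$ such that $k$ PCG steps from zero halve the energy error for every right-hand side. Then*
$$
\tau+\sigma\log(kd\log\Lambda)\ge c\log\Lambda .\tag{5.4}
$$
*In particular, if $\tau\le\frac c2\log\Lambda$, then*
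$$
k\ge\frac{\Lambda^{c/(2\sigma)}}{d\log\Lambda}.
$$
*If instead each $B$ satisfies (1.2), the same conclusions hold with $k$ replaced by $\sqrt{c_2/c_1}$.*

*Proof.* We may assume $k\le N$. Let $\lambda_i$ be the eigenvalues of $BS$. The squared relative error of PCG is
$$
\min_{\deg\phi\le k,\ \phi(0)=1}\ \sum_i\omega_i\,\phi(\lambda_i)^2 ,
$$
and every probability vector $\omega$ arises from some right-hand side. The sum is linear in $\omega$ and convex in $\phi$. By the minimax theorem, a single such polynomial satisfies $|\phi(\lambda_i)|\le1/2$ for all $i$; this observation goes back to [9].

The matrix
$$
B'=(I-\phi(BS))S^{-1}=\sum_{i=0}^{k-1}a_i(BS)^iB
$$
then satisfies $\|I-B'S\|_S\le1/2$. Treat the coefficients $a_i$ and the at most $15N$ entries in the pattern of $S$ as additional variables. The matrices $B'$ lie in a class of type $(\tau,\sigma+16,k(d+1))$, and Theorem 5.1 gives (5.4) after a change of $c$. Finally, (1.2) implies that $O(\sqrt{c_2/c_1})$ steps halve the error. ∎

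**Remark 5.1.** The block diagonal form of the outer preconditioner is not essential. Suppose that a linear approximate inverse of the three-field operator has an error operator of norm at most $1/4$ in the weighted norm of [17]. For the right-hand side $(0,g,0)$, the exact solution is $(\nabla v,v,\alpha H\nabla v)$ with $v=S^{-1}g$, and its norm is at most $\sqrt3\|v\|_S$. The middle block $B$ of the approximate inverse therefore satisfies $\|I-BS\|_S\le\sqrt3/4$, so Theorem 5.1 applies to it.

### 5.1. Algebraic multigrid

Consider a Galerkin hierarchy
$$A_0=S,\qquad A_l=P_l^TA_{l-1}P_l\quad(l=1,\dots,L),$$
with prolongations of full column rank [20]. Suppose that $A_L$ has at most $\sqrt N$ rows and is inverted exactly. The *size* of the hierarchy is the total number of positions in the patterns of the $A_l$ and $P_l$. Entries that cancel or are truncated still count as positions.

Gauss–Seidel sweeps can have high polynomial degree, so they need a separate argument.

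**Corollary 5.3.** *Assume (2.2). Suppose that every admissible $u$ has such a hierarchy with at most $L$ coarse levels, where $L\ge1$, and with the following properties.*

1. *Its size is at most $\sigma N$, and its collection of patterns is one of $2^{\tau N}$ fixed possibilities.*
2. *Every matrix $A_l$ other than the coarsest has at most $\varpi$ nonzeros per row.*
3. *A V-cycle with at most $\nu$ Gauss–Seidel sweeps per level, in any orderings, has energy contraction number at most $\rho<1$.*

*Then*
$$
\tau+\sigma\log\frac{\nu\varpi L\log\Lambda}{1-\rho}\ge c\log\Lambda .
$$

*Proof.* Fix a hierarchy, and write $L$ for its number of coarse levels. Let $J_l=P_1\cdots P_l$, with $J_0=I$, and form the additive preconditioner
$$
B=\sum_{l<L}J_l\operatorname{diag}(A_l)^{-1}J_l^T+J_LA_L^{-1}J_L^T .
$$
These matrices lie in a class of type $(\tau,\sigma+1,2L+1)$. Since $A_l\le\varpi\operatorname{diag}(A_l)$, we have $\lambda_{\max}(BS)\le(L+1)\varpi$.

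The operator $BS$ is a sum of $S$-orthogonal projections. The cycle applies a sequence $E_1,\dots,E_q$ of these projections, each at most $\nu$ times. Put $v_0=v$, $z_i=E_iv_{i-1}$ and $v_i=v_{i-1}-z_i$. Then
$$
\sum_i\|z_i\|_S^2=\|v\|_S^2-\|v_q\|_S^2\le2\langle v,v-v_q\rangle_S=2\sum_i\langle E_iv,z_i\rangle_S .
$$
The Cauchy–Schwarz inequality gives $\sum_i\|z_i\|_S^2\le4\sum_i\|E_iv\|_S^2$, which is the projection inequality of [7]. Hence
$$
(1-\rho^2)\|v\|_S^2\le4\nu\,\langle BSv,v\rangle_S .
$$
Thus $B$ satisfies (1.2) with $c_2/c_1\le4\nu(L+1)\varpi/(1-\rho^2)$, and Theorem 5.2 applies. ∎

The experiments of [17] use Ruge–Stüben coarsening with standard interpolation. For that method, the pattern of $P_l$ is determined by the coarse/fine marks and the strong connections of $A_{l-1}$. These take one bit per unknown and one bit per matrix position. The pattern of $A_l$ then follows by Boolean multiplication. Hence $\tau=O(\sigma)$.

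Take $\Lambda=N^a$ with fixed $0<a\le1$. If $\sigma,\nu,\varpi$ are bounded and $L=O(\log N)$, then for large $N$ some admissible image has
$$
(1-\rho)^{-1}\ge N^{c'},\qquad c'=c'(a,\sigma)>0 .
$$
For a symmetric cycle with contraction number $\rho$, the left side is the best ratio $c_2/c_1$ in (1.2). The assumption of [17] therefore fails in three dimensions for these hierarchies, whatever interpolation weights are chosen.

### 5.2. Comparison with the Picard method

The Picard block $\widehat S(u)$ is obtained from (2.1) by replacing $H(r)$ with $(|r|^2+\beta)^{-1/2}I$. We use the following theorem of Lee, Peng and Spielman [13]. Every positive definite, diagonally dominant $N\times N$ matrix with nonpositive off-diagonal entries has a spectrally equivalent approximate inverse, with absolute constants, that can be applied in $O(N)$ operations and polylogarithmic depth.

**Proposition 5.4.** *Assume (2.2).*

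1. *A class of type $(C\log\log\Lambda,1,1)$ preconditions $\widehat S(u)$ uniformly for all admissible $u$, and its members can be applied in $O(N)$ operations. For the Newton block, the same class halves the error in $O(\Lambda)$ PCG steps.*
2. *A class of type $(C\log\Lambda,1,1)$ preconditions $S(u)$ uniformly for all admissible $u$.*

*Proof.* For part 1, round the scalar coefficient on each tetrahedron to a power of two, and lump the mass matrix. This changes the quadratic form by a bounded factor. There are $O(\log\Lambda)$ choices on each of fewer than $6N$ tetrahedra.

On our mesh, $h^2|\nabla v|^2$ is a sum of three squared edge differences. The rounded matrices therefore satisfy the hypothesis of [13]. Choose one approximate inverse for each, and regard it as a constant polynomial map. Finally, (2.1) gives
$$S\le\widehat S\le(1+\Lambda^2)S,$$
which proves the bound on the number of steps.

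For part 2, round $r=\nabla u$ on each tetrahedron to a nearest point $r'\in\sqrt\beta\,\mathbb Z^3$. Since $|r-r'|\le\sqrt\beta$, the numerator and the denominator in (2.1) change by bounded factors. There are $O(\Lambda^3)$ choices per tetrahedron. Take the exact inverses of the rounded matrices as constant maps. ∎

Part 1 separates the two linearizations within one model. With $\tau=C\log\log\Lambda$ and $\sigma=d=1$, the best worst-case iteration count is $O(1)$ for the Picard block and $\Lambda^{\Theta(1)}$ for the Newton block. Part 2 shows that the right side of (5.4) has the correct order. Its matrices are dense, so it does not provide a fast solver.

## 6. Conclusions

The exact block preconditioner of [17] is uniform, and it concentrates the difficulty of a Newton step in one elliptic block. In three dimensions and under (2.2), linear storage and $O(N)$ bits of structure force the product of degree and iteration count for this block to grow like a power of $G/\sqrt\beta$. This already happens for minimum-surface problems with bounded data.

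The result is asymptotic and concerns worst-case images that oscillate on the mesh scale. Its constants are small, and it does not conflict with the two-dimensional experiments of [17]. It also gives no bound for unrestricted image-dependent sparsity patterns, where $\tau$ can be of order $\log N$, or for general triangular solves with long dependency chains.

The corresponding two-dimensional problem, with polynomially bounded $\Lambda$, is left open. Our proof uses the third dimension in (4.3), where $4^j$ wires are mixed in only $O(2^j)$ layers.
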